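# A Convexity Proof for the Optimal Combination Weight over Noisy Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive nodes that cooperate over noisy links must balance the benefit of sharing estimates against the noise that sharing introduces. Tu and Sayed studied this balance for two nodes with equal noise levels and a common combination weight. They showed that the small step-size expression for the network mean-square deviation has a unique minimizer, which lies in (0, 1/2]. Their proof is a sign analysis of a fifth-order polynomial. In this paper, we give a shorter proof under the same assumptions. One partial-fraction expansion shows that the expression is strictly convex in the weight, and the signs of two slopes then locate the minimizer.**

***Index Terms*—Adaptive networks, diffusion adaptation, noisy links, combination weights, convexity.**

## I. Introduction

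Many animal groups reach collective decisions although each member communicates only with a few others [1]. Adaptive networks apply this principle to estimation: in the diffusion strategies of [2], [3], every node alternates between learning from its own data and averaging with its neighbors. When the links are noisy, averaging also injects errors, and the weights must be chosen with care.

Tu and Sayed [4] examined this choice for two nodes. For equal noise levels and a common weight, their Theorem 1 states that a unique weight in $(0,1/2]$ minimizes the small step-size expression for the mean-square deviation (MSD). The proof reduces the optimality condition to a fifth-order equation and rests on a four-part lemma, which requires separate regroupings of the polynomial and of its derivative. We are not aware of another proof. Later works analyzed noisy links in general networks [5], [6], with the weights in [6] obtained from an upper bound on the MSD. Two-node networks with perfect links were treated in [7].

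In this paper, we derive the theorem from convexity, with no use of the polynomial or of the lemma in [4]. The idea of exposing convexity through partial fractions is due to Xiao, Boyd, and Kim [8], who split $1/(1-\lambda^2)$ in this way when optimizing symmetric weights for noisy average consensus. The noise power in their model does not depend on the weights, whereas here it does. Our additional observation is that this dependence is harmless: it contributes a quadratic numerator that is positive at both poles.

## II. System Model

We use the setting of [4]. Two nodes, $k=1,2$, estimate a vector $w^\circ$ of size $M$ from the data

$$\boldsymbol d_k(i)=\boldsymbol u_{k,i}w^\circ+\boldsymbol v_k(i) \tag{1}$$

The row regressors $\boldsymbol u_{k,i}$ have covariance $\sigma_u^2I_M$, and the measurement noise $\boldsymbol v_k(i)$ has variance $\sigma_v^2>0$. A vector sent by node $l$ at time $i$ is corrupted by noise $\boldsymbol n_{l,i}$ with covariance $\sigma_n^2I_M$. These variables have zero mean and are independent of each other, over time, and across nodes.

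Each node assigns the weight $a\in[0,1]$ to the other node. (In the notation of [4], this is the case $r=s=1$ and $a=b$ assumed in the theorem.) With $l\ne k$ and step-size $\mu>0$, the Adapt-then-Combine (ATC) algorithm is

$$\begin{cases}\psi_{k,i}=w_{k,i-1}+\mu u_{k,i}^*[d_k(i)-u_{k,i}w_{k,i-1}]\\ w_{k,i}=(1-a)\psi_{k,i}+a(\psi_{l,i}+n_{l,i})\end{cases} \tag{2}$$

The Combine-then-Adapt (CTA) algorithm performs the same two steps in the opposite order. We write

$$\rho=1-2\mu\sigma_u^2,\quad t=\sigma_n^2/\sigma_v^2,\quad c=\mu(1-\rho),\quad \lambda=1-2a \tag{3}$$

As in Lemma 1 of [4], on which the original theorem rests, we assume throughout that

$$0<\rho<1,\qquad t\ge0 \tag{4}$$

In particular, $c>0$.

## III. Mean-Square Performance

### A. Mean-Square Deviation

We first recall the expressions that the theorem concerns. Let $\tilde{\boldsymbol w}_{k,i}=w^\circ-\boldsymbol w_{k,i}$, and let $K_i$ be the $2\times2$ matrix with entries $E[\tilde{\boldsymbol w}_{k,i}^*\tilde{\boldsymbol w}_{l,i}]/M$. The network MSD is the limit of $(M/2)\operatorname{Tr}(K_i)$. The small step-size model of [4, eqs. (15), (19)], which neglects the fourth-order moments of the regressors, reads

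$$K_i=\rho AK_{i-1}A+\sigma_v^2H,\qquad A=\begin{bmatrix}1-a&a\\a&1-a\end{bmatrix} \tag{5}$$

where

$$H_{\rm ATC}=\tfrac c2A^2+ta^2I_2,\qquad H_{\rm CTA}=\left(\tfrac c2+\rho ta^2\right)I_2$$

The symmetric matrix $A$ has eigenvalues $1$ and $\lambda$. In its orthonormal eigenbasis, $H$ is diagonal, and the diagonal entries of $K_i$ obey scalar recursions with ratios $\rho$ and $\rho\lambda^2$. Summing the two geometric series gives, with $\kappa=M\sigma_v^2/4$,

$$\text{MSD}_{\rm ATC}=\kappa\left[\frac{c+2ta^2}{1-\rho}+\frac{c\lambda^2+2ta^2}{1-\rho\lambda^2}\right] \tag{6}$$

$$\text{MSD}_{\rm CTA}=\kappa\,(c+2\rho ta^2)\left[\frac1{1-\rho}+\frac1{1-\rho\lambda^2}\right] \tag{7}$$

These are the two instances of expression (29) in [4]. From here on, "MSD" refers to (6) or (7), and no further approximation is made.

### B. A Common Cost for ATC and CTA

Introduce

$$P(a)=c+2\rho ta^2,\quad D(a)=1-\rho(1-2a)^2,\quad Q(a)=\frac1{1-\rho}+\frac1{D(a)} \tag{8}$$

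and let $J(a)=P(a)Q(a)$. Multiplying (6) by $\rho$ and using $x/(1-x)=1/(1-x)-1$ at $x=\rho$ and $x=\rho\lambda^2$, we find that

$$\text{MSD}_{\rm CTA}=\kappa J(a),\qquad \text{MSD}_{\rm ATC}=\frac\kappa\rho\,[J(a)-2c] \tag{9}$$

For both algorithms, therefore, it suffices to minimize $J$.

## IV. Optimal Combination Weights

We begin with the shape of the cost.

*Lemma 1:* Under (4), the function $J$ is strictly convex on $[0,1]$.

*Proof:* We have $D(a)=4\rho(a-x_1)(x_2-a)$, where

$$x_1=\tfrac12\left(1-\rho^{-1/2}\right)<0,\qquad x_2=\tfrac12\left(1+\rho^{-1/2}\right)>1$$

Expanding $P/D$ in partial fractions gives

$$\boxed{J(a)=\frac{P(a)}{1-\rho}-\frac t2+\frac1{4\sqrt\rho}\left[\frac{P(x_1)}{a-x_1}+\frac{P(x_2)}{x_2-a}\right]} \tag{10}$$

The polynomial $P$ is convex and positive on the whole real line. Hence the first term is convex, and the two fractions in brackets have positive numerators, which makes them strictly convex on $[0,1]$. ■

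The theorem of [4] now follows from two slopes.

*Theorem 1:* Consider two nodes with equal noise levels and a common weight $a$, and assume (4). Each of the expressions (6) and (7) has a unique minimizer over $[0,1]$. The minimizer $a^\circ$ is the same for both and lies in $(0,1/2]$. It equals $1/2$ if, and only if, $t=0$.

*Proof:* From (8), $P'(a)=4\rho ta$ vanishes at $a=0$, while $Q'(a)=-4\rho(1-2a)/D(a)^2$ vanishes at $a=1/2$. The product rule therefore gives

$$J'(0)=c\,Q'(0)<0,\qquad J'(1/2)=2\rho t\,Q(1/2)\ge0 \tag{11}$$

with equality only for $t=0$. So $J'$ has a zero $a^\circ\in(0,1/2]$. By Lemma 1, this zero is the only one and is the unique minimizer of $J$ over $[0,1]$. It equals $1/2$ exactly when $t=0$. Relation (9) transfers these conclusions to both algorithms. ■

The two slopes in (11) have a direct meaning. The factor $P$ measures the noise injected at each iteration, and $Q$ measures how strongly the network accumulates it. At $a=0$, cooperation reduces $Q$ to first order but raises $P$ only to second order, so some cooperation always helps. At $a=1/2$, the factor $Q$ is stationary, so any link noise favors a smaller weight. Note that the condition $\rho>0$ cannot simply be dropped, since (7) is constant in $a$ when $\rho=0$.

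Although the proof does not need the fifth-order equation, we can recover it afterwards, in a form that shows how $a^\circ$ depends on $t$.

*Corollary 1:* Under the assumptions of Theorem 1, with $\mu$ and $\rho$ fixed, $a^\circ$ is the unique solution in $(0,1/2]$ of

$$\boxed{t=\frac{\mu(1-\rho)^2(1-2a)}{a\left[D(a)^2+(1-\rho)(1-\rho+2\rho a)\right]}} \tag{12}$$

It decreases strictly from $1/2$ toward $0$ as $t$ grows from $0$ to $\infty$.

*Proof:* The product rule and the identity $D(a)-2\rho a(1-2a)=1-\rho+2\rho a$ give

$$\frac{(1-\rho)D^2}{4\rho}\,J'(a)=ta\left[D^2+(1-\rho)(1-\rho+2\rho a)\right]-\mu(1-\rho)^2(1-2a) \tag{13}$$

Thus, on $(0,1/2]$, the condition $J'(a)=0$ is equivalent to (12). On this interval, the numerator in (12) is nonnegative and strictly decreasing. The denominator is positive and increasing, and it tends to $0$ as $a\to0$. The right-hand side of (12) therefore decreases continuously and strictly from $\infty$ to $0$, and $a^\circ$ is its inverse function. ■

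When expanded, the right-hand side of (13) is the polynomial in [4, eq. (33)].

## V. Numerical Results

As a check, we evaluate (12) at $a=1/4$ with $\sigma_u^2=1$. This gives the noise ratio at which the optimal weight falls to half of its value for perfect links.

| $\mu$ | $\rho$ | $D(1/4)$ | $t$ | $t$ (dB) |
|---|---|---|---|---|
| 0.01 | 0.98 | 0.755 | $1.379\times10^{-5}$ | $-48.6$ |
| 0.05 | 0.90 | 0.775 | $1.525\times10^{-3}$ | $-28.2$ |

Both values agree with those reported in [4, Sec. V].

## VI. Concluding Remarks

For two nodes with equal noise levels and a common weight, the small step-size MSD is strictly convex in that weight whenever $0<\rho<1$. The expansion (10) and the two signs in (11) replace the polynomial analysis of [4], and they cover ATC and CTA together. As in the original theorem, the equality of the two weights is an assumption. We make no claim about joint optimization over unequal weights or about larger networks.
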